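\documentclass[12pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Ic}{\bar{I}}
\newcommand{\aT}{\overline{a}_{I}}
\newcommand{\aC}{\overline{a}_{\bar{I}}}

\title{Synthetic Design by Orthogonality: A Short Proof of the Closed-Form Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We revisit the theorem of \citet{doudchenko2021} that eliminates the unit weights from three synthetic-control design problems. We observe that the two-way global problem asks for the shortest solution of three linear equations, which can be written with pairwise orthogonal coefficient vectors. Its optimal value is then given by the Pythagorean theorem, with one term for each equation. The one-way global and per-unit formulas both follow from the case of a single treated unit. The proof is self-contained and needs no derivatives, Lagrange multipliers or matrix inverses. It also produces the optimal weights.
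\end{abstract}

\section{Introduction}
When an experiment is run on a few large units, such as states or media markets, a random assignment can easily produce groups that are hard to compare. The \emph{synthetic-control} method \citep{abadie2003,abadie2010} improves a comparison by reweighting units according to their pre-treatment data. \citet{doudchenko2021} and \citet{abadie2021} bring this idea to the design stage, where the treated units can be chosen together with the weights.

\citet{doudchenko2021} propose three objectives for this choice, called \emph{per-unit}, \emph{two-way global} and \emph{one-way global}. Their Theorem~1 computes the minimum of each over the weights, when there is one pre-treatment period and the weights may have either sign. To prove the two-way formula they form a Lagrangian, state candidate weights, find multipliers for which the first-order conditions hold, and substitute the weights into the objective. They repeat these four steps for the one-way problem and then deduce the per-unit formula.

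We know of no other published proof of the theorem, but closely related weights have been computed elsewhere. \citet[Lemmas~1 and~2]{benmichael2021} solve the ridge-penalized problem in which one group is reweighted toward a fixed target; see also \citet[Section~2.3]{yang2026}. A proof along those lines would center the outcomes, measure the weights from the uniform ones, solve the ridge equations, check the normalization, and evaluate the fit and the penalty at the solution. It would also have to be adapted to two reweighted groups. \citet{chattopadhyay2023} treat two groups, with exact balance in place of a penalty. \citet{lu2022} reformulate a version of the two-way problem as phase synchronization, with the aim of computing the assignment.

The proof given here is simpler than both the Lagrangian and the ridge calculations in three respects. First, the objective becomes a squared length, so global optimality is the Pythagorean theorem and there are no first-order conditions to solve or verify. Second, the minimum is read from the coefficients of the constraints, and the fit and the penalty never have to be evaluated separately. Finally, only one minimization is carried out for all three formulas.

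The ingredients are classical. Treating a scaled residual as an extra unknown is a standard device for damped least squares \citep{herman1980,saunders1995}. Centering a covariate within groups to make it orthogonal to the group indicators is basic to the analysis of covariance \citep[see, for example,][]{cochran1957}, and the projection argument is the usual one behind the Gauss--Markov theorem. The last step, which averages single-unit problems to obtain the per-unit formula, is that of \citet{doudchenko2021}. Our contribution is to combine these ideas so that the calculation disappears. The proof does not rely on any result from these works.

Section~\ref{setting} defines the three problems. Section~\ref{design} states the theorem and explains where its terms come from. Section~\ref{practice} records the optimal weights, and Section~\ref{conclusion} concludes. The complete proof is in Section~\ref{proof} of the supplementary materials.

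\section{Setting}\label{setting}
There are $N$ units with real pre-treatment outcomes $a_1,\dots,a_N$. A set $I$ of $K$ units is treated, where $1\leq K\leq N-1$, and its complement $\Ic$ is the control group. The weights are real numbers of either sign, and they are penalized in proportion to the noise variance $\sigma^2$. We take $\sigma>0$ and cover the noiseless case in Section~\ref{zero}.

The per-unit problem builds a separate synthetic control for each treated unit:
\begin{align*}
J_{\text{per-unit}}(I)=\min_{w}&\quad \frac1K\sum_{i\in I}\Bigg[\Bigg(a_i-\sum_{j\in\Ic}w_j^i a_j\Bigg)^2+\sigma^2\sum_{j=1}^N (w_j^i)^2\Bigg]\\
\text{s.t.}&\quad \sum_{j\in\Ic}w_j^i=1\ \ \text{for } i=1,\dots,N.
\end{align*}
The two-way global problem compares one weighted average from each group:
\begin{align*}
J_{\text{2-way}}(I)=\min_{w}&\quad \Bigg(\sum_{i\in I}w_ia_i-\sum_{j\in\Ic}w_ja_j\Bigg)^2+\sigma^2\sum_{i=1}^N w_i^2\\
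\text{s.t.}&\quad \sum_{i\in I}w_i=1,\quad \sum_{j\in\Ic}w_j=1.
\end{align*}
We call the difference between the two weighted averages the \emph{imbalance}. The one-way global problem, with value $J_{\text{1-way}}(I)$, is the same minimization with $w_i$ fixed at $1/K$ for every $i\in I$.

\section{Design}\label{design}
A design is chosen by minimizing one of these values over $I$. Each of them depends on the outcomes only through the means and spreads of the two groups.

\begin{theorem}[\citealp{doudchenko2021}]\label{thm:main}
For $G\in\{I,\Ic\}$, put $\overline{a}_G=\sum_{i\in G}a_i/|G|$ and $V_G^2=\sum_{i\in G}(a_i-\overline{a}_G)^2$. Then
\begin{align*}
J_{\text{per-unit}}(I)&=\sigma^2\left(\frac1{N-K}+\frac{(\aT-\aC)^2+K^{-1}V_I^2}{\sigma^2+V_{\Ic}^2}\right),\\
J_{\text{2-way}}(I)&=\sigma^2\left(\frac1K+\frac1{N-K}+\frac{(\aT-\aC)^2}{\sigma^2+V_I^2+V_{\Ic}^2}\right),\\
J_{\text{1-way}}(I)&=\sigma^2\left(\frac1K+\frac1{N-K}+\frac{(\aT-\aC)^2}{\sigma^2+V_{\Ic}^2}\right).
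\end{align*}
\end{theorem}

The shape of the two-way formula suggests its proof. The squared distance from the origin to a hyperplane $\langle g,z\rangle=b$ is $b^2/\|g\|^2$, and such squared distances add when we intersect mutually perpendicular hyperplanes. Here the point $z$ consists of the weights together with the imbalance divided by $\sigma$. The normalization of the treated weights contributes $1/K$, and that of the control weights contributes $1/(N-K)$. The third fraction comes from the equation defining the imbalance, which becomes perpendicular to the other two once each outcome is measured from its group mean.

In the other two problems the controls are matched to a fixed number, either $\aT$ or $a_i$. A fixed number acts as a treated group with one member. Such a group has no spread, which is why $V_I^2$ is missing from those denominators.

\section{Practice}\label{practice}

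\paragraph{Recovering the weights.} The optimal two-way weights are coordinates of the vector $z^*$ in the proof. With $\theta=(\aT-\aC)/(\sigma^2+V_I^2+V_{\Ic}^2)$, they are
\begin{align*}
w_i^*&=\frac1K-\theta\,(a_i-\aT)\quad\text{for } i\in I,\\
w_j^*&=\frac1{N-K}+\theta\,(a_j-\aC)\quad\text{for } j\in\Ic.
\end{align*}
The control weights for a fixed target $x$ are given by the second line with $\theta=(x-\aC)/(\sigma^2+V_{\Ic}^2)$. The target is $x=\aT$ in the one-way problem and $x=a_i$ in the per-unit problem. These agree with the weights of \citet{doudchenko2021}.

\paragraph{Comparing with regression adjustment.} Suppose that $V_I^2+V_{\Ic}^2>0$ and that $\sigma^2$ is deleted from the denominators. The two-way weights then become the implied regression weights of \citet{chattopadhyay2023} for one covariate, and $J_{\text{2-way}}(I)$ becomes the familiar variance of an adjusted difference in means in the analysis of covariance.

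\section{Conclusion}\label{conclusion}
All three closed forms follow from one computation of the distance to an intersection of perpendicular hyperplanes. Like the original theorem, the argument concerns one pre-treatment period and weights of either sign. If the weights must be nonnegative, the formulas are lower bounds, and they are exact whenever the weights of Section~\ref{practice} are nonnegative.

\appendix

\section{Supplementary materials}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof}

\paragraph{Two-way global problem.} Define $s$ by
\begin{equation*}
\sigma s-\sum_{i\in I}a_iw_i+\sum_{j\in\Ic}a_jw_j=0,
\end{equation*}
so that the objective is $\sigma^2\|z\|^2$ with $z=(s,w_1,\dots,w_N)$. To this equation add $\aT$ times the treated normalization and subtract $\aC$ times the control normalization. The constraints on $z$ take the equivalent form
\begin{equation}\label{eq:system}
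\begin{aligned}
&\sum_{i\in I}w_i=1,\qquad \sum_{j\in\Ic}w_j=1,\\
&\sigma s-\sum_{i\in I}(a_i-\aT)w_i+\sum_{j\in\Ic}(a_j-\aC)w_j=\aT-\aC.
\end{aligned}
\end{equation}
Write these as $\langle g_k,z\rangle=b_k$ for $k=1,2,3$. The $g_k$ are nonzero. They are pairwise orthogonal, because $g_1$ and $g_2$ have disjoint supports and the entries of $g_3$ sum to zero over each group. Hence $z^*=\sum_k b_kg_k/\|g_k\|^2$ is a solution. For any solution $z$, the difference $z-z^*$ is orthogonal to every $g_k$ and thus to $z^*$, so $\|z\|^2=\|z^*\|^2+\|z-z^*\|^2$. Therefore $z^*$ is the unique minimizer, and
\begin{equation*}
J_{\text{2-way}}(I)=\sigma^2\sum_{k=1}^3\frac{b_k^2}{\|g_k\|^2}
=\sigma^2\left(\frac1K+\frac1{N-K}+\frac{(\aT-\aC)^2}{\sigma^2+V_I^2+V_{\Ic}^2}\right).
\end{equation*}

\paragraph{One-way global problem.} Let $h(x)$ be the minimum of $(x-\sum_{j\in\Ic}w_ja_j)^2+\sigma^2\sum_{j\in\Ic}w_j^2$ subject to $\sum_{j\in\Ic}w_j=1$. Consider the two-way problem with the same $N-K$ controls and a single treated unit with outcome $x$. That unit must have weight one, so the value of this problem is $\sigma^2+h(x)$. The formula just proved gives
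\begin{equation}\label{eq:h}
h(x)=\sigma^2\left(\frac1{N-K}+\frac{(x-\aC)^2}{\sigma^2+V_{\Ic}^2}\right).
\end{equation}
Treated weights equal to $1/K$ produce the target $\aT$ and the penalty $\sigma^2/K$. Thus $J_{\text{1-way}}(I)=\sigma^2/K+h(\aT)$, as claimed.

\paragraph{Per-unit problem.} The weights $w_j^i$ with $i\notin I$ do not enter the objective. Those with $i,j\in I$ enter only the penalty and are optimally zero. What remains separates over $i\in I$, so $J_{\text{per-unit}}(I)=K^{-1}\sum_{i\in I}h(a_i)$. Since $\sum_{i\in I}(a_i-\aT)=0$,
\begin{equation*}
\frac1K\sum_{i\in I}(a_i-\aC)^2=(\aT-\aC)^2+K^{-1}V_I^2,
\end{equation*}
and Eq.~\eqref{eq:h} gives the remaining formula. \qed

\subsection{Zero noise variance}\label{zero}
When $\sigma=0$, each formula in Theorem~\ref{thm:main} still holds whenever its denominator is nonzero. Indeed, if $V_I^2+V_{\Ic}^2>0$, the vectors $g_k$ are still nonzero and orthogonal, so $z^*$ solves Eq.~\eqref{eq:system}. With $\sigma=0$, that system says that the weights are normalized and have zero imbalance. Hence $J_{\text{2-way}}(I)=0$. If $V_{\Ic}^2>0$, the case of a single treated unit gives $h(x)=0$ for every $x$, so the other two values are zero as well.

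\end{document}
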